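# Flatness and trace-optimization of polynomials: a short proof of exactness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest normalized trace of a symmetric polynomial in noncommuting variables, taken over real symmetric matrices of all sizes, is bounded below by a semidefinite program based on sums of hermitian squares and commutators. Burgdorf, Cafuta, Klep and Povh proved that this bound is exact if the dual program has a flat optimizer. We give a short, self-contained proof. Under flatness the truncated left and right multiplication operators commute, and this makes the left ones a common zero of the squares in an optimal certificate. The proof needs no flat extension theorem, no representing measure and no Artin–Wedderburn theory. The tracial moment representation of a flat feasible functional is recovered afterwards from the spectral theorem for one symmetric matrix.

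*Mathematics Subject Classification.* Primary 90C22, 13J30; Secondary 47A57.

*Key words and phrases.* noncommutative polynomial, sum of hermitian squares, trace-optimization, flatness, tracial moment problem.

## 1. Introduction

A sum of positive semidefinite matrices has trace zero exactly when every summand vanishes.

In this article we use this fact to reprove the main theorem of Burgdorf, Cafuta, Klep and Povh [BCKP13, Theorem 3.12], together with their extraction of trace-minimizers.

### 1.1. Motivation

Trace inequalities that hold for matrices of every size arise in operator algebras [KS08] and in the study of matrix factorization ranks [GdLL19]. Sums of hermitian squares and commutators certify such inequalities, and one wants to know when the certified bound is sharp. Sometimes the certificate itself gives the answer.

**Example 1.1.** Let $f=X^4+Y^4+XYXY+YXYX+2XY^2X-2X^2-2Y^2$. Up to a commutator, $f+2$ equals
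$$(X^2-1)^2+(Y^2-1)^2+(XY+YX)^2 .$$
So the normalized trace of $f$ at a pair of symmetric matrices is at least $-2$. The bound is sharp, since all three squares vanish at $\left[\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right]$, $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.

We shall see that a flat dual optimizer always provides such a common zero.

### 1.2. Words and nc polynomials

Let $\mathbb R\langle\underline X\rangle$ be the algebra of real noncommutative (nc) polynomials in $X_1,\dots,X_n$, with the linear involution $*$ that reverses words. Let $P_k$ be the subspace of polynomials of degree at most $k$.

Write $\mathcal C$ for the span of the commutators $pq-qp$, and $p\sim q$ if $p-q\in\mathcal C$. The space $\mathcal C$ is spanned by commutators of words. Hence it is stable under $*$ and contains the homogeneous components of its elements. Put
$$\Theta^2=\Big\{p\ \Big|\ p\sim\sum_j g_j^*g_j\text{ for finitely many }g_j\in\mathbb R\langle\underline X\rangle\Big\}.$$

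A *symmetric tuple* is an $n$-tuple of real symmetric matrices of a common size. We identify it with a tuple of symmetric operators on a Euclidean space. The trace is denoted by $\operatorname{tr}$ and the normalized trace by $\operatorname{Tr}$.

### 1.3. The relaxation and flatness

Fix $d\ge1$ and $f=f^*\in P_{2d}$, and let $K=\Theta^2\cap P_{2d}$. A linear map $L:P_{2d}\to\mathbb R$ is *feasible* if
$$L(1)=1,\qquad L(p^*)=L(p)\ \text{ for all }p,\qquad L\ge0\ \text{ on }K.$$
Such an $L$ vanishes on $\mathcal C\cap P_{2d}$, because this subspace lies in $K$. The trace-minimum, its relaxation and the dual value are
$$
\begin{aligned}
f_*&=\inf\{\operatorname{Tr}f(\underline A)\mid \underline A\text{ a symmetric tuple}\},\\
f_{\rm sos}&=\sup\{a\in\mathbb R\mid f-a\in\Theta^2\},\\
f^{\rm sos}&=\inf\{L(f)\mid L\text{ feasible}\}.
\end{aligned}
$$
Elements of $\Theta^2$ have nonnegative trace at symmetric tuples, so $f_{\rm sos}\le f_*$.

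A feasible $L$ is *optimal* if $L(f)=f^{\rm sos}$. For $k\le d$, its moment matrix $M_k(L)=(L(u^*v))_{u,v}$ is indexed by the words of length at most $k$. We call $L$ *flat* if $\operatorname{rank}M_d(L)=\operatorname{rank}M_{d-1}(L)$.

### 1.4. Contribution and reader's guide

The theorem in question states that *if some optimal $L$ is flat, then $f_{\rm sos}=f^{\rm sos}=f_*$*.

The proof in [BCKP13] combines strong duality with the solution of the flat tracial moment problem by Burgdorf and Klep [BK12]. That solution has three stages. First, $L$ is extended degree by degree to the whole free algebra. Second, the Gelfand–Naimark–Segal (GNS) construction produces a matrix algebra, which the Artin–Wedderburn and Frobenius theorems split into full matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Third, the tracial states on these are classified. The later treatments [KP16], [BKP16] and [GdLL19, Appendix A] also pass through the Wedderburn decomposition. Mourrain and Schmüdgen [MS16] for general $*$-algebras, and Russell [Rus21, Theorem 4.1] for traces of projections, build operators directly from flat data. Their conclusion is a state on a finite-dimensional algebra, which has yet to be related to the normalized matrix trace.

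Our observation is that $L$ need not be represented by traces at all. Duality gives a certificate whose squares are annihilated by $L$, so it suffices to find one symmetric tuple at which the kernel of $M_d(L)$ vanishes. Lemma 3.1 obtains such a tuple from three one-line identities and replaces all three stages above.

Section 2 proves the duality statement. It is known and is needed in the original proof as well. Sections 3.1 and 3.2 prove the theorem. Beyond linear algebra, these parts use only compactness and the separation of a point from a closed convex cone in finite dimensions. Section 3.3, on which the theorem does not depend, recovers the moment representation.

The individual tools have earlier sources. Reading minimizers off the zeros of an optimal sum of squares is familiar in commuting variables [PS03]. In eigenvalue optimization, Klep, Leijenhorst and Magron [KLM26, Theorem 5] relate that method to extraction from a flat moment matrix, assuming strict complementarity. Commutation of truncated operators is derived from a rank condition in [NPA08] and [LQ21]. Finally, it is classical in operator algebras that a vector cyclic for the commutant is separating. What we add is the combination of these ideas, applied to left and right multiplication, which removes the moment problem from the proof.

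## 2. Sums of hermitian squares and commutators

This section shows that an optimal functional comes with a certificate. The results are standard; compare [BK12, Lemma 4.5], [KP10, Theorem 5.1] and [BCKP13, Proposition 2.8 and Theorem 3.3]. We prove them in full.

### 2.1. Closedness of the truncated cone

The first lemma is a symmetric form of the staircase argument for polynomial identities.

**Lemma 2.1.** *If $\sum_j g_j^*g_j\sim0$, then every $g_j$ is zero.*

*Proof.* Taking traces shows that each $g_j$ vanishes at every symmetric tuple. Suppose $g_j\ne0$, and let $w=X_{i_1}\cdots X_{i_m}$ be a longest word occurring in it. On the path with vertices $0,\dots,m$, give the edge $\{k-1,k\}$ the label $i_k$. Let $A_i$ be the adjacency matrix of the edges labeled $i$. There is only one walk of length at most $m$ from $0$ to $m$, and it spells $w$. So the $(0,m)$ entry of $g_j(\underline A)$ is the nonzero coefficient of $w$, a contradiction. ∎

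**Lemma 2.2.** *Every $p\in K$ satisfies $p\sim\sum_j g_j^*g_j$ with $g_j\in P_d$. The convex cone $K$ is closed.*

*Proof.* Let $p\in K$, write $p\sim\sum_jg_j^*g_j$, and suppose $m=\max_j\deg g_j>d$. Let $h_j$ be the component of $g_j$ of degree $m$. Comparing components of degree $2m$ gives $\sum_jh_j^*h_j\sim0$, contrary to Lemma 2.1.

Let $W$ be the column of all words of length at most $d$, and let $\pi$ be the quotient map from $P_{2d}$ to $P_{2d}/(\mathcal C\cap P_{2d})$. If $G=\sum_jc_jc_j^t$, then $W^*GW=\sum_jg_j^*g_j$ with $g_j=c_j^tW$. Thus $p\in K$ if and only if $\pi(p)=\pi(W^*GW)$ for some $G\succeq0$.

By Lemma 2.1, $\pi(W^*GW)\neq0$ on the compact set $\{G\succeq0\mid\|G\|=1\}$. Fixing a norm on the quotient, we obtain $c>0$ with
$$\|\pi(W^*GW)\|\ge c\|G\|\qquad\text{for all }G\succeq0 .$$
Hence if $p_k\in K$ and $p_k\to p$, the corresponding matrices $G_k$ are bounded. A limit point $G\succeq 0$ satisfies $\pi(p)=\pi(W^*GW)$, so $p\in K$. ∎

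### 2.2. Duality

**Proposition 2.3.** *If $L$ is optimal, then there are $g_j\in P_d$ with*
$$f-L(f)\sim\sum_jg_j^*g_j\qquad\text{and}\qquad L(g_j^*g_j)=0\ \text{ for all }j.\tag{1}$$

*Proof.* Let $h=f-L(f)$, so that $L(h)=0$. Suppose $h\notin K$. Since $K$ is closed, there is a linear functional $\ell$ on $P_{2d}$ with $\ell\ge0$ on $K$ and $\ell(h)<0$. As $K^*=K$ and $h^*=h$, we may replace $\ell$ by $p\mapsto\ell(p+p^*)$. Since $\ell(1)\ge0$, the functional $L'=(L+\ell)/(1+\ell(1))$ is then feasible. But $L'(h)<0$ means $L'(f)<L(f)$, a contradiction.

So $h\in K$, and Lemma 2.2 provides the $g_j$. The nonnegative numbers $L(g_j^*g_j)$ add up to $L(h)=0$. ∎

## 3. Trace-optimization under flatness

Throughout this section $L$ is feasible and flat, and $s=\operatorname{rank}M_d(L)$.

### 3.1. A two-sided GNS construction

The symmetric bilinear form $L(p^*q)$ on $P_d$ is positive semidefinite. Let $E$ be the quotient of $P_d$ by its kernel, and write $[p]$ for the class of $p$. Then $E$ is a Euclidean space of dimension $s$, with $\langle[p],[q]\rangle=L(p^*q)$ and unit vector $\xi=[1]$.

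The image of $P_{d-1}$ in $E$ has dimension $\operatorname{rank}M_{d-1}(L)$. So flatness says that *every vector of $E$ is $[p]$ for some $p\in P_{d-1}$*.

**Lemma 3.1.** *The formulas*
$$A_i[p]=[X_ip],\qquad B_i[p]=[pX_i]\qquad(p\in P_{d-1})$$
*define symmetric operators on $E$, and the following hold.*

(a) *If $g\in\mathbb R\langle\underline X\rangle$ and $g(\underline A)\xi=0$, then $g(\underline A)=0$.*

(b) *If $g\in P_d$, then $g(\underline A)\xi=[g]$. In particular, $L(g^*g)=0$ implies $g(\underline A)=0$.*

*Proof.* Let $p,q\in P_{d-1}$. Since $L$ vanishes on $\mathcal C\cap P_{2d}$,
$$
\begin{aligned}
\langle[X_ip],[q]\rangle&=L(p^*X_iq)=\langle[p],[X_iq]\rangle,\\
\langle[pX_i],[q]\rangle&=L(X_ip^*q)=L(p^*qX_i)=\langle[p],[qX_i]\rangle,\\
\langle[X_ip],[qX_j]\rangle&=L(p^*X_iqX_j)=L(X_jp^*X_iq)=\langle[pX_j],[X_iq]\rangle.
\end{aligned}
$$
If $[p]=0$, the first two identities make $[X_ip]$ and $[pX_i]$ orthogonal to all of $E$. Hence $A_i$ and $B_i$ are well defined, and by the same identities they are symmetric. The third identity now says $B_jA_i=A_iB_j$.

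(a) The kernel of $g(\underline A)$ contains $\xi$. It is invariant under the $B_j$, because they commute with $g(\underline A)$. So it contains $B_{i_m}\cdots B_{i_1}\xi=[X_{i_1}\cdots X_{i_m}]$ whenever $m\le d$. These vectors span $E$.

(b) For $m\le d$ we have $A_{i_1}\cdots A_{i_m}\xi=[X_{i_1}\cdots X_{i_m}]$, which gives the first claim by linearity. The second follows from (a), since $\|[g]\|^2=L(g^*g)$. ∎

### 3.2. Exactness and extraction of trace-minimizers

**Theorem 3.2** (Burgdorf–Cafuta–Klep–Povh). *Let $f=f^*\in P_{2d}$, and let $L$ be optimal and flat. Then*
$$f_{\rm sos}=f^{\rm sos}=f_* .$$
*The trace-minimum is attained at the tuple $\underline A$ of $s\times s$ matrices from Lemma 3.1, and at its restriction to any nonzero common invariant subspace.*

*Proof.* Take $g_j$ as in (1). By Lemma 3.1(b), $g_j(\underline A)=0$ for all $j$. Evaluating (1) at $\underline A$ and taking the normalized trace gives $\operatorname{Tr}f(\underline A)=L(f)$. Also, (1) gives $L(f)\le f_{\rm sos}$. Therefore
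$$f^{\rm sos}=L(f)\le f_{\rm sos}\le f_*\le\operatorname{Tr}f(\underline A)=L(f).$$
The $g_j$ also vanish at the restriction of $\underline A$ to a nonzero invariant subspace, so the same computation applies there. ∎

**Remark 3.3.** The extraction procedure of [BCKP13, Section 3.3] block diagonalizes the right multiplications $\underline B$. The map $J[p]=[p^*]$ is an orthogonal involution of $E$, because $L(pq^*)=L(q^*p)$, and it satisfies $JA_iJ=B_i$. So Theorem 3.2 shows that every block produced by that procedure is a trace-minimizer. The tuple $\underline B$ is one already, and the block decomposition serves only to reduce its size.

### 3.3. The tracial moment representation

For completeness we also derive the representation of $L$ on which the original proof rests ([BK12, Corollary 3.19] and [BCKP13, (13)]). Here $L$ need not be optimal.

Since the $A_i$ are symmetric, orthogonal complements of invariant subspaces are invariant. Hence $E$ is an orthogonal sum $E_1\oplus\dots\oplus E_N$ of minimal nonzero invariant subspaces. Fix any such decomposition, and let $\underline A^{(k)}$ be the restriction of $\underline A$ to $E_k$.

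**Proposition 3.4.** *If $L$ is feasible and flat, then there are $\lambda_k>0$ with $\sum_k\lambda_k=1$ and*
$$L(p)=\sum_{k=1}^N\lambda_k\operatorname{Tr}p(\underline A^{(k)})\qquad\text{for all }p\in P_{2d}.$$

*Proof.* Let $\mathcal A$ be the unital algebra generated by the $A_i$, and put $\tau(T)=\langle T\xi,\xi\rangle$ for $T\in\mathcal A$. Each word of length at most $2d$ is $u^*v$ for words $u,v\in P_d$. So Lemma 3.1(b) gives $\tau(p(\underline A))=L(p)$ for $p\in P_{2d}$. Clearly $\tau(T^t)=\tau(T)$. Since $A_i\xi=B_i\xi$ and $B_i$ commutes with $T$, we also have
$$\tau(TA_i)=\langle B_iT\xi,\xi\rangle=\langle T\xi,A_i\xi\rangle=\tau(A_iT).$$

The form $\operatorname{tr}(ST)$ is nondegenerate on $\mathcal A$, because $\mathcal A$ is closed under transposition. Hence there is $D\in\mathcal A$ with $\tau(T)=\operatorname{tr}(DT)$ for all $T\in\mathcal A$. The two identities for $\tau$ become
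$$\operatorname{tr}\big((D^t-D)T\big)=0,\qquad\operatorname{tr}\big((A_iD-DA_i)T\big)=0\qquad(T\in\mathcal A).$$
Thus $D$ is symmetric and commutes with every $A_i$.

Let $Q$ be the spectral projection of $D$ for an eigenvalue $\mu$. It is a polynomial in $D$, so it lies in $\mathcal A$, and $Q\xi\ne0$ by Lemma 3.1(a). Then $\mu\operatorname{tr}Q=\tau(Q)=\|Q\xi\|^2$ shows $\mu>0$.

As an element of $\mathcal A$, the operator $D$ preserves $E_k$. Its eigenspaces in $E_k$ are invariant under $\underline A$, so by minimality $D$ acts on $E_k$ as a scalar $\mu_k>0$. The formula follows with $\lambda_k=\mu_k\dim E_k$. Taking $p=1$ gives $\sum_k\lambda_k=1$. ∎

To obtain tuples of one common size, replace each $\underline A^{(k)}$ by a direct sum of copies of itself. This does not change normalized traces.

We end with an example showing that the functional $p\mapsto\operatorname{Tr}p(\underline A)$ used in Theorem 3.2 can differ from $L$.

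**Example 3.5.** Let $n=1$, $d=2$ and $f=X^4-2X^2=(X^2-1)^2-1$. For $0<\lambda<1$, the functional $L(p)=\lambda p(1)+(1-\lambda)p(-1)$ is optimal and flat of rank $2$. Identify $E$ with $\mathbb R^2$ by $[p]\mapsto\big(\sqrt\lambda\,p(1),\sqrt{1-\lambda}\,p(-1)\big)$. Then
$$A=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad D=\begin{bmatrix}\lambda&0\\0&1-\lambda\end{bmatrix}.$$
Here $\operatorname{Tr}A=0$, whereas $L(X)=2\lambda-1$. Nevertheless $A^2-I=0$ gives $\operatorname{Tr}f(A)=-1=L(f)$ for every $\lambda$. The weights are needed to represent $L$, but play no part in exactness.
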